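# Status Updates with Priorities: The Price of Exact Lexicographic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several priority classes of status update streams share a preemptive server with exponential service times. The PP-MAF-LGFS policy of Maatouk, Sun, Ephremides and Assaad is lex-age-optimal in this system: it keeps each class as fresh as possible subject to no loss for the classes above it. We ask how much the lower classes can gain if a higher class accepts a small loss. We answer this question up to constant factors, over all causal policies, under two assumptions. The classes generate packets according to independent, stationary, light-tailed renewal processes, with no arrival delay. Each class is judged by the time average of a symmetric age penalty whose slopes are bounded above and away from zero, such as the sum age.

A margin $y$ of class $i$ buys class $i+1$ a gain of order $\inf_{s\ge0}\{sy+\mathbb E[X_ie^{-sX_i}]\}$, where $X_i$ is the inter-generation time of class $i$, and these exchanges compose down the priority order. If class 1 loses $\delta$ and no other class loses anything, the largest gain of class $k$ is $\Theta(\delta^{(2/3)^{k-1}})$ for Poisson traffic and $\Theta(\delta\ln^{k-1}(1/\delta))$ for periodic traffic. Consequently, PP-MAF-LGFS minimizes no weighted sum of these penalties that gives positive weight to a lower class. For the average ages of two streams, the first periodic and the second with bounded inter-generation times, we also find the exact leading constant.

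## I. Introduction

Monitoring applications with very different needs often share one channel. A vehicle, for instance, sends safety messages, traffic reports and entertainment data over the same radio. The freshness of such data is measured by the Age of Information (**AoI**) [1], and their relative importance is commonly expressed by a priority order.

Maatouk, Sun, Ephremides and Assaad [2] gave this order a precise meaning, following the work of Hajek and Seri on throughput [3]. A policy is *lex-age-optimal* if it is optimal for class 1, optimal for class 2 among the policies that are optimal for class 1, and so on. Extending the single-class result of [4], they proved that the Preemptive Priority, Maximum Age First, Last-Generated, First-Served (**PP-MAF-LGFS**) policy has this property when service times are i.i.d. exponential and the streams of each class are synchronized.

This definition forbids any loss for a high class, however small, whatever the benefit to the others. It is natural to ask what this exactness costs. For mean delay in a multi-class M/M/1 queue, the answer is classical. The achievable region is a polytope whose vertices are the priority rules [5]. A loss $\delta$ therefore buys a gain $O(\delta)$, and each priority rule minimizes a weighted sum with positive weights. Lexicographic linear programs can likewise be replaced by weighted ones [6]. We show that age behaves differently.

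Several studies compute the age under a given priority discipline [7]–[9]. Trade-offs between sources have been obtained by varying the update rates [10] or the probabilities of an age-agnostic scheduler [11]. Policies within a constant factor of the optimal weighted age are given in [12]. These results do not describe what all causal policies can achieve near the lex-age-optimal point. Outside the AoI literature, tolerances in lexicographic Markov decision processes appear in [13], and the stability of lexicographic max-min optimization is studied in [14]. Exponents that multiply from one level to the next also occur in Sturm's error bound for linear matrix inequalities [15]. To our knowledge, the trade-off at the lex-age-optimal point has not been determined, even for two Poisson streams. Our contributions, for the model of Section II, are as follows:

- We determine, up to constant factors, the largest gain of every class for every vector of small tolerances. The answer is a composition of explicit functions, one per class. The converse covers all causal policies, and a single policy attains the right order for all classes at once.
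- We show that the ratio of gain to loss is always unbounded, so the priority order cannot be reproduced by positive weights. In contrast, positive weights do reproduce it when the traffic is periodic and the ages are capped at a level above the periods.
- We find the exact leading constant for two single-stream classes, when the first is periodic and the second has bounded inter-generation times.

Section II describes the model. Section III introduces tolerances and states the results. Section IV gives examples, and Section V concludes. The main proofs are in the appendices.

## II. System Model

### A. Notations and Definitions

Inequalities between vectors are componentwise. The vector $\boldsymbol x\wedge M$ has entries $\min(x^j,M)$, and $x^+=\max(x,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the model parameters introduced below: $\mu$, $\kappa$, the class sizes and the traffic laws. We write $f\asymp g$ if $cg\le f\le Cg$.

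### B. Queuing Model

There are $I\ge2$ classes, with class 1 having the highest priority. Class $i$ has $J_i$ streams, and $N=\sum_iJ_i$.

As in [2], the streams of class $i$ generate packets at common times $S^i_n$. We assume that these times form a stationary renewal process on $\mathbb R$. Its inter-generation time $X_i>0$ satisfies $\mathbb E[e^{\theta X_i}]<\infty$ for some $\theta>0$. The processes of different classes are independent and may have different laws. Poisson traffic and periodic traffic with a uniform phase are both included. A packet enters its stream's buffer when it is generated, and each buffer keeps at least its freshest packet.

There is one preemptive server, with i.i.d. exponential service times of rate $\mu$. By memorylessness, we may represent it by an independent Poisson process of rate $\mu$, whose points we call *ticks*. At a tick, the packet in service, if any, is delivered. While the server is idle, the scheduler can produce the ticks with its own clock.

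Let $\mathcal F_t$ be the history of generation times and ticks up to time $t$, together with an independent random seed. A policy is *causal* if its decisions depend only on the past of this history. We denote the set of causal policies by $\Pi$.

Let $W_i(t)$ be the last generation time of class $i$ up to $t$, and let $a_i(t)=t-W_i(t)$. Let $U^{i,j}(t)$ be the largest time-stamp delivered by stream $(i,j)$. The age of this stream is $\Delta^{i,j}(t)=t-U^{i,j}(t)$, and $\boldsymbol\Delta^i(t)$ is the age vector of class $i$.

**Definition 1** (*Lag*). The lag of class $i$ is $\gamma_i(t)=W_i(t)-\min_jU^{i,j}(t)$. Stream $(i,j)$ is *stale* if $U^{i,j}(t)<W_i(t)$. A class is *active* if it has a stale stream, that is, if it holds an informative packet.

We write $P$ for the PP-MAF-LGFS policy. It selects the active class of highest priority, then a stream of maximum age in that class, and then the freshest packet of that stream. The system is operated by $P$ in steady state until time 0, when the policy under study takes over.

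### C. Age Penalty Functions

Class $i$ has a symmetric penalty function $p^i_t$, which may depend measurably on time. We assume that, for some $\kappa\ge1$,

$$\kappa^{-1}\|\boldsymbol y-\boldsymbol x\|_1\le p^i_t(\boldsymbol y)-p^i_t(\boldsymbol x)\le\kappa\|\boldsymbol y-\boldsymbol x\|_1\quad\text{whenever }\boldsymbol x\le\boldsymbol y.\tag{1}$$

The sum age satisfies (1) with $\kappa=1$. Note that (1) makes $p^i_t$ Lipschitz with constant $\kappa$. The *loss* of class $i$ under a policy $\pi$ is

$$L_i(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[p^i_t(\boldsymbol\Delta^i_\pi(t))-p^i_t(\boldsymbol\Delta^i_P(t))\big]dt.\tag{2}$$

A negative loss is a gain over the lex-age-optimal policy.

## III. Multi-class Scheduling with Tolerances

### A. Relaxing Lex-Age-Optimality

**Definition 2** (*Tolerance gain*). For tolerances $\boldsymbol\delta=(\delta_1,\dots,\delta_{I-1})\ge0$, the gain available to class $k$ is

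$$G_k(\boldsymbol\delta)=\sup\{-L_k(\pi):\ \pi\in\Pi,\ L_i(\pi)\le\delta_i\text{ for all }i<k\}.$$

Our description of $G_k$ uses one function per class.

**Definition 3** (*Exchange function*). Let $\psi_i(s)=\mathbb E[X_ie^{-sX_i}]$. The exchange function of class $i$ is

$$\Phi_i(y)=\inf_{s\ge0}\{sy+\psi_i(s)\},\qquad y\ge0.$$

**Lemma 1.** *The function $\Phi_i$ is concave, non-decreasing and continuous, with $\Phi_i(0)=0$. As $y\to0$:*

1. *$\Phi_i(y)\ge cy\ln(1/y)$. Moreover, $\Phi_i(y)\asymp y\ln(1/y)$ if and only if $X_i$ is bounded away from zero.*
2. *If $\Pr(X_i\le x)\asymp x^\beta$ as $x\to0$ for some $\beta>0$, then $\Phi_i(y)\asymp y^{(\beta+1)/(\beta+2)}$.*

*Proof:* See Appendix B. ∎

### B. The Optimal Trade-off for Exponential Service Time

Given $\boldsymbol\delta$, set $\delta_I=0$ and define

$$\eta_1=0,\qquad\eta_{i+1}=\Phi_i(\delta_i+\eta_i),\quad i=1,\dots,I-1.\tag{3}$$

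**Theorem 1** (Composition law). *In the model of Section II, there exist $c,C,\delta_0>0$ such that the following holds for all $\boldsymbol\delta\in[0,\delta_0]^{I-1}$.*

1. *For every $k$, if $\pi\in\Pi$ satisfies $L_i(\pi)\le\delta_i$ for all $i<k$, then $L_k(\pi)\ge-C\eta_k$.*
2. *Some $\pi\in\Pi$ satisfies $L_k(\pi)\le\delta_k-c\eta_k$ simultaneously for $k=1,\dots,I$.*

*In particular, $G_k(\boldsymbol\delta)\asymp\eta_k$ for $k=2,\dots,I$.*

*Proof:* We write the loss of a policy as a sum of the effects of its individual violations of the priority order. The converse bounds how often a violation can be both cheap for one class and valuable for a lower one. The achievability proof shows that such opportunities occur often enough, and that they can be used at all levels together. The details are in Appendix A. ∎

The form of $\Phi_i$ can be understood as follows. Skipping class $i$ for one tick costs it about its lag. A small lag $x$ requires an inter-generation interval of length at most $x$ that contains a tick, which explains the factor $X_i$ in $\psi_i$. Giving the tick to class $i+1$ is worth about the lag of that class, and this lag has an exponential tail. If we demand a benefit of $s$ times the cost, the tail produces a factor of the form $e^{-sX_i}$. Finally, class $i+1$ can spend part of its gain on class $i+2$, which gives (3).

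**Corollary 1.** *Let $\boldsymbol\delta=(\delta,0,\dots,0)$ and $k\ge2$. As $\delta\to0$,*

$$G_k\asymp\Phi_{k-1}\circ\dots\circ\Phi_1(\delta).$$

*If classes $1,\dots,k-1$ are Poisson, then $G_k\asymp\delta^{(2/3)^{k-1}}$. If they are periodic, then $G_k\asymp\delta\ln^{k-1}(1/\delta)$. These orders are attained with no loss for any class other than class 1.*

*Proof:* Combine Theorem 1 with Lemma 1, taking $\beta=1$ for Poisson traffic. ∎

The service rate, the class sizes and the traffic of class $k$ itself affect only the constants. In the basic periodic case, the constant can also be found.

**Theorem 2** (Exact constant). *Let $I=2$ and $J_1=J_2=1$, and let each penalty be the age itself. Suppose that $X_1$ is deterministic and $X_2$ is bounded, and put $r=\mu X_1$. Then*

$$\lim_{\delta\to0}\frac{G_2(\delta)}{\delta\ln(1/\delta)}=\Gamma(r):=\frac{2-(2+r)e^{-r}}{\big(1-(1+r)e^{-r}\big)\big(r-\ln(1+r)\big)}.$$

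*Proof:* See Appendix F. ∎

### C. Priorities versus Weights

One might expect strict priority to be optimal for a weighted sum once the weights are far enough apart. Under (1), this never happens.

**Corollary 2.** *Let $\omega_1,\dots,\omega_I\ge0$, with $\omega_k>0$ for some $k\ge2$. Then some $\pi\in\Pi$ satisfies $\sum_i\omega_iL_i(\pi)<0$.*

*Proof:* Apply part 2 of Theorem 1 with $\boldsymbol\delta=(\delta,0,\dots,0)$. The weighted loss is at most $\omega_1\delta-c\,\omega_k\eta_k$, and $\eta_k/\delta\to\infty$ by Lemma 1. ∎

In the terminology of Geoffrion [16], the lex-age-optimal point is not properly efficient. Two features cause this: lags of high classes can be small, and ages of low classes can be large. If both are removed, weights suffice.

**Proposition 1.** *Suppose that every $X_i$ is deterministic. In place of (1), let the penalty of class $i$ be $\sum_j\min(\Delta^{i,j},M)$, where $M>\max_iX_i$. Then, for all sufficiently small $\varepsilon>0$, every $\pi\in\Pi$ satisfies $\sum_k\varepsilon^kL_k(\pi)\ge0$.*

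*Proof:* See Appendix F. ∎

Capping the ages, as is often done to obtain a finite model, can therefore change the shape of the trade-off at this point.

## IV. Examples

The vehicular scenario of [2] has three periodic classes: road safety, traffic management and entertainment. Give each class the sum-age penalty and an independent phase. Let only the safety class accept a loss, of size $\delta$. The first row below gives the resulting orders. The other rows show the effect of Poisson sampling.

| Class 1 | Class 2 | Order of $G_2$ | Order of $G_3$ |
|---|---|---|---|
| periodic | periodic | $\delta\ln(1/\delta)$ | $\delta\ln^2(1/\delta)$ |
| periodic | Poisson | $\delta\ln(1/\delta)$ | $(\delta\ln(1/\delta))^{2/3}$ |
| Poisson | periodic | $\delta^{2/3}$ | $\delta^{2/3}\ln(1/\delta)$ |
| Poisson | Poisson | $\delta^{2/3}$ | $\delta^{4/9}$ |

The traffic of class 2 changes the order of the gain of class 3, although class 2 accepts no loss.

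In the setting of Theorem 2, $\Gamma(r)$ is approximately $11.05$, $2.72$, $0.87$ and $0.35$ for $r=1,2,4,8$. All the statements in this section are asymptotic as $\delta\to0$.

## V. Conclusion

For light-tailed renewal traffic, one exponential server and penalties satisfying (1), we have determined the order of the trade-off between classes near the lex-age-optimal point. Each class converts a small margin into a much larger gain for the next, according to a function of its own inter-generation law. Lex-age-optimality is thus stable, since the gains vanish with the tolerances, but it is not equivalent to any positive weighting of the classes. The constants in Theorem 1 depend on the number of classes, and we have identified the sharp constant only in the case of Theorem 2.

## Appendix A: Proof of Theorem 1

### Preliminaries

Since the penalties are symmetric, we list the time-stamps of each class in increasing order. *Serving class $i$* at time $t$ means deleting the smallest entry of its list and appending $W_i(t)$. This is the MAF-LGFS rule, and it has no effect on an inactive class. The operation never lowers an entry. It preserves the componentwise order of two lists and does not increase their sup-distance.

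A policy is *reduced* if, at a tick at time $t$, it either serves a class $u(t)$ in this sense or does nothing, in which case $u(t)=0$. Given $\pi\in\Pi$, let $\pi'$ serve class $i$ whenever $\pi$ delivers a class-$i$ packet. Such a delivery changes at most one time-stamp, to a value at most $W_i(t)$, so its outcome is dominated by that of serving class $i$. By induction over the ticks, the lists of $\pi'$ dominate those of $\pi$, and $L_k(\pi')\le L_k(\pi)$ for all $k$. This is the comparison used in [2], [4]. From now on, all policies are reduced.

Let $\ell(t)$ be the active class of highest priority just before $t$, with $\ell(t)=0$ if there is none. The rule of $P$ is $u=\ell$. A *violation at level $i$* is the event

$$D_i(t)=\{\ell(t)=i,\ u(t)\ne i\}.$$

A policy is *greedy* if it serves an active class whenever there is one.

Fix $x_0\ge1$ with $\Pr(X_i\le x_0)>0$ for all $i$, and put $h_i(x)=\mathbb E[X_i\mathbf 1\{X_i\le x\}]$. We use two elementary renewal bounds.

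- **(R1)** There is an integer $m$ such that, given $\mathcal F_t$, the mean number of generation times in any unit interval after $t$ is at most $m$. To see this, restart each process at its first renewal in the interval.
- **(R2)** For a process with a renewal at 0, the overshoot over any level $v\ge0$ exceeds $y$ with probability at most $m\sum_{j\ge0}\Pr(X_i>y+j)\le Ce^{-cy}$. To see this, split according to the unit interval that contains the last renewal before $v$.

**Definition 4** (*Flush*). A tick is a flush if it is the last of $N$ consecutive ticks with no generation time of any class between the first and the last.

Under every greedy policy, no stream is stale just after a flush. This also defines the steady state of $P$. Let $f(t)$ be the last flush up to $t$, and put

$$R(t)=\min_iW_i(f(t))-1,\qquad Z(t)=t-R(t).$$

The process $Z\ge1$ is stationary, does not depend on the policy, and bounds all ages under every greedy policy. The process $R$ is non-decreasing and changes only at ticks. Let $t+H(t)$ be the first flush whose $N$ ticks all come after $t$.

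**Lemma 2** (Flushes). *We have $\mathbb E[H(t)^2\mid\mathcal F_t]\le C$, and $\mathbb E[e^{\theta Z(t)}]<\infty$ for small $\theta>0$.*

*Proof:* See Appendix B. ∎

An arbitrary policy may let the ages grow without bound, so we cap them. The cap $V(t)$ is either $Z(t)$ or a constant. Constant caps are used only in Appendix F.

Fix $t>0$, insert a tick at $t$, and start two copies of the system from the state of $\pi$ just before $t$. At this tick, the first copy ($'$) takes action $u(t)$ and the second ($''$) takes action $\ell(t)$. Both follow the rule of $P$ afterwards, so they coincide from $t+H(t)$ on. Define

$$\xi_k(t)=\int_t^{t+H(t)}\Big[p^k_v\big(\boldsymbol\Delta^{k\prime}(v)\wedge V(v)\big)-p^k_v\big(\boldsymbol\Delta^{k\prime\prime}(v)\wedge V(v)\big)\Big]dv,$$

where $V$ is computed with the inserted tick. Let $A_k(t)=\mathbb E[\xi_k(t)\mid\mathcal F_t]$. The next lemma is a version of the performance difference identity for Markov decision processes; see, e.g., [17].

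**Lemma 3** (Performance difference). *For either cap, as $T\to\infty$,*

$$\mathbb E\int_0^T\big[p^k_t(\boldsymbol\Delta^k_\pi\wedge V)-p^k_t(\boldsymbol\Delta^k_P\wedge V)\big]dt=\mu\int_0^T\mathbb E[A_k(t)]\,dt+O(1).$$

**Lemma 4** (Effect of one decision). *At any fixed time $t>0$, almost surely:*

1. *For either cap, $A_k=0$ outside $D_1\cup\dots\cup D_k$, and $A_k\ge0$ on $D_k$.*
2. *For the cap $Z$, we have $|A_k|\le CZ$, and $A_k\ge\min(\gamma_k,1)/(\kappa\mu)$ on $D_k$.*
3. *For the cap $Z$ and a greedy policy, on $D_i\cap\{u=i+1\}$,*

$$A_i\le C\gamma_i,\qquad A_{i+1}\le-c\gamma_{i+1}+C(1+a_{i+1}).$$

*Proof of Lemmas 3 and 4:* See Appendix C. ∎

### Step 1: Converse

The key estimate says that no policy can often combine a small positive lag with a large value of $Z$.

**Lemma 5** (Cheap violations are rare). *For every reduced policy, every class $i$, and all $t>0$ and $s\ge0$,*

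$$\mathbb E\Big[\big(Z(t)-s\min(\gamma_i(t),1)\big)^+\mathbf 1\{\gamma_i(t)>0\}\Big]\le C\psi_i(cs).$$

*Proof:* See Appendix D. ∎

Let $d_i$ and $b_i$ be the upper limits of the time averages of $\mathbb E[\min(\gamma_i,1)\mathbf 1_{D_i}]$ and $\mathbb E[Z\mathbf 1_{D_i}]$, respectively. Since $\gamma_i>0$ on $D_i$, Lemma 5 gives $b_i\le sd_i+C\psi_i(cs)$ for every $s\ge0$. Minimizing over $s$, we obtain

$$b_i\le C\Phi_i(d_i).\tag{4}$$

The cap $Z$ leaves the penalty of $P$ unchanged and can only lower that of $\pi$. Hence Lemma 3 and parts 1 and 2 of Lemma 4 give

$$L_k(\pi)\ge\kappa^{-1}d_k-C\sum_{i<k}b_i.\tag{5}$$

By Lemma 1, we have $\eta_1\le\dots\le\eta_I$ when $\delta_0$ is small. Suppose that $L_i(\pi)\le\delta_i$ for all $i<k$. We show by induction that $b_i\le C\eta_{i+1}$ for $i<k$. If this holds for all indices below $i$, then (5) for class $i$ gives $d_i\le C(\delta_i+\eta_i)$. By (4) and concavity,

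$$b_i\le C\Phi_i(\delta_i+\eta_i)=C\eta_{i+1}.$$

Applying (5) to class $k$ now gives $L_k(\pi)\ge-C\eta_k$, which is part 1.

### Step 2: Achievability

For a constant $K$, let $B_i(x,z)$ be the event that the stationary system operated by $P$ satisfies

$$\ell=i,\qquad\gamma_i\le x,\qquad\gamma_{i+1}\ge z,\qquad a_{i+1}\le K,\qquad Z\le z+K,$$

and that at most $2N$ ticks have occurred since the last flush.

**Lemma 6** (Supply of opportunities). *There is a constant $K$ such that, for all $i<I$, $0<x\le x_0$ and $z\ge1$,*

$$\Pr(B_i(x,z))\ge c\,h_i(x)e^{-\mu z}.$$

*Proof:* See Appendix E. ∎

**1) The policy.** For each $i<I$, take parameters $x_i\le x_0$, $z_i\ge z_0$ and $q_i\le q_0:=1/(I(2N+1))$. Write $B_i=B_i(x_i,z_i)$. The policy $\pi$ obeys the following rules:

- At time 0 and after each flush, it independently draws a pair $(i,n)$ with $i<I$ and $0\le n\le2N$. Each pair $(i,n)$ has probability $q_i$. With the remaining probability, it draws nothing.
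- If the current pair is $(i,n)$, exactly $n$ ticks have occurred since the last flush, and $B_i$ holds, it serves class $i+1$.
- At all other times, it follows the rule of $P$.

At most one tick is redirected after each draw, and until that tick the states of $\pi$ and $P$ agree. Hence $\pi$ is causal and greedy, and $\Pr(D_i(t))=q_i\Pr(B_i)=:\nu_i$ for all $t>0$.

Fix the constant $z_0\ge1$ large enough. By Lemma 4, on $D_i$ we then have $A_i\le Cx_i$ and $A_{i+1}\le-cz_i$. We also have $A_k\le Cz_i$ for $k>i+1$, and $A_k=0$ for $k<i$. The cap $Z$ has no effect on a greedy policy, so Lemma 3 yields

$$L_k(\pi)\le Cx_k\nu_k-cz_{k-1}\nu_{k-1}+C\sum_{i\le k-2}z_i\nu_i,\tag{6}$$

where terms with index $0$ or $I$ are absent.

**2) Tuning one level.** We claim that, for any $y_i\ge0$, the parameters can be chosen so that

$$z_i\nu_i=c_1\Phi_i(y_i),\qquad x_i\nu_i\le Cy_i,\tag{7}$$

where $c_1>0$ is a constant. If $y_i=0$, take $q_i=0$. Otherwise, put $s=\Phi_i(y_i)/(2y_i)$. The definition of $\Phi_i$ gives $\psi_i(s)\ge\Phi_i(y_i)/2$.

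The part of $\psi_i(s)$ coming from $X_i>x_0$ is at most $\mathbb E[X_i]e^{-sx_0}$. The part coming from $X_i\le x_0$ is at least $h_i(x_0)e^{-sx_0}$. Therefore

$$\psi_i(s)\le C\,\mathbb E\big[X_ie^{-sX_i}\mathbf 1\{X_i\le x_0\}\big]=C\int_0^\infty se^{-sx}h_i(\min(x,x_0))\,dx\le2C\sup_{x\le x_0}h_i(x)e^{-sx/2}.$$

Choose $x_i$ attaining at least half of this supremum, and let $z_i=z_0+sx_i/(2\mu)$. By Lemma 6, $z_iq_0\Pr(B_i)\ge c_1\Phi_i(y_i)$ for a constant $c_1$. Thus some $q_i\le q_0$ gives the equality in (7). The inequality in (7) follows from $x_i/z_i\le2\mu/s=4\mu y_i/\Phi_i(y_i)$.

**3) Combining the levels.** Put $\zeta_1=0$, $\zeta_{i+1}=\Phi_i(y_i)$ and $y_I=0$. By (6) and (7), there are constants $C_1,c_2,C_2$ with

$$L_k(\pi)\le C_1y_k-c_2\zeta_k+C_2\sum_{i<k}\zeta_i.$$

Fix $\varepsilon\in(0,1]$ with $C_1\varepsilon\le\min(1,c_2/2)$. Choose recursively $y_k=\varepsilon(\delta_k+\zeta_k)$ for $k<I$.

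Since $\Phi_i(y)/y\to\infty$ as $y\to0$, a small enough $\delta_0$ ensures $\zeta_{i+1}\ge\max(1,4IC_2/c_2)\,\zeta_i$ for all $i<I$. It follows that

$$L_k(\pi)\le\delta_k-c_2\zeta_k/4.$$

Finally, concavity and induction give $\zeta_k\ge\varepsilon^{k-1}\eta_k$. This proves part 2.

Neither $G_k$ nor $\eta_k$ depends on $\delta_k$. Taking $\delta_k=0$ in part 2 gives $G_k\ge c\eta_k$, and part 1 gives $G_k\le C\eta_k$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The function $\Phi_i$ is an infimum of non-decreasing affine functions, so it is concave and non-decreasing. Since $\psi_i(s)\to0$ as $s\to\infty$, it vanishes and is continuous at 0. Continuity elsewhere follows from concavity.

If $h_i(x)>0$, then $\psi_i(s)\ge h_i(x)e^{-sx}$. Considering separately the values of $s$ below and above $\ln(1/y)/(2x)$, we get

$$\Phi_i(y)\ge\min\Big\{h_i(x)\sqrt y,\ \frac{y\ln(1/y)}{2x}\Big\}.$$

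This proves the lower bound in part 1. If $X_i$ is not bounded away from zero, then $x$ can be arbitrarily small, so $\Phi_i(y)/(y\ln(1/y))\to\infty$. If $X_i\ge x_{\min}>0$, then $\psi_i(s)\le\mathbb E[X_i]e^{-sx_{\min}}$, and $s=\ln(1/y)/x_{\min}$ gives the matching upper bound.

For part 2, let $s$ be large. Then $\psi_i(s)\le(2/s)\mathbb E[e^{-sX_i/2}]\le Cs^{-\beta-1}$. For a small fixed $\epsilon>0$, we also have $\Pr(\epsilon/s<X_i\le1/s)\ge cs^{-\beta}$, so $\psi_i(s)\ge cs^{-\beta-1}$. Minimizing $sy+s^{-\beta-1}$ gives the claim. ∎

*Proof of Lemma 2:* By (R1), given $\mathcal F_t$, the interval $(t,t+1]$ contains at most $2m$ generation times with probability at least $1/2$. In that case, it contains an open interval of length $1/(2m+1)$ with no generation time. The ticks are independent of the traffic, so this interval contains at least $N$ ticks with probability bounded below. Repeating the argument over successive unit intervals gives

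$$\Pr(H(t)>n\mid\mathcal F_t)\le e^{-cn},\qquad n=1,2,\dots$$

If $H(t-n)\le n$, then $f(t)\ge t-n$, and hence $Z(t)\le n+1+\max_ia_i(t-n)$. The stationary variable $a_i$ has density $\Pr(X_i>a)/\mathbb E[X_i]$, so its tail is exponentially small. Therefore $\Pr(Z(t)>2n+1)\le Ce^{-cn}$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

Inserting a tick at $t$ does not affect the earlier flushes. Thus the cap $Z$ at a time $v\ge t$ is at most $Z(t)+v-t$, and

$$|\xi_k(t)|\le\kappa NH(t)\big(Z(t)+H(t)\big).\tag{8}$$

For a constant cap $M$, the corresponding bound is $\kappa NMH(t)$. By Lemma 2, both bounds have finite means that do not depend on $t$.

*Proof of Lemma 3:* Let $\tau_1<\dots<\tau_n$ be the ticks in $(0,T]$. Let $\pi^{(j)}$ act as $\pi$ at the first $j$ of them and follow the rule of $P$ afterwards. Then $\pi^{(0)}=P$. The integrated difference between the capped penalties of $\pi^{(j)}$ and $\pi^{(j-1)}$ is $\xi_k(\tau_j)$, where $\tau_j$ plays the role of the inserted tick.

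Summing over $j$ gives the integrated difference between $\pi^{(n)}$ and $P$. The policy $\pi^{(n)}$ agrees with $\pi$ on $[0,T]$, and its state agrees with that of $P$ after $T+H(T)$. The contribution of $(T,T+H(T))$ has mean $O(1)$, as in (8).

It remains to apply the Mecke formula [18]. For a Poisson process $\mathcal T$ of rate $\mu$ and an integrable $g$, it states that

$$\mathbb E\sum_{\tau\in\mathcal T}g(\tau,\mathcal T)=\mu\int\mathbb E[g(t,\mathcal T\cup\{t\})]\,dt.$$

Applied conditionally on the traffic and the seed, it gives $\mathbb E\sum_j\xi_k(\tau_j)=\mu\int_0^T\mathbb E[A_k(t)]\,dt$. ∎

*Proof of Lemma 4:* Call a tick *offered* to class $k$ if it finds classes $1,\dots,k-1$ inactive. Under the rule of $P$, the list of class $k$ evolves by being served at exactly these ticks. In particular, the first $k$ classes evolve without reference to the others. Let $E$ be the time from $t$ to the next tick. Given $\mathcal F_t$, its mean is $1/\mu$.

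*Part 1.* Outside $D_1\cup\dots\cup D_k$, either $u=\ell$ or the first $k$ classes are inactive. In both cases, the two copies agree on these classes, so $\xi_k=0$.

On $D_k$, the copies agree on the first $k-1$ classes, so they offer the same later ticks to class $k$. The second copy has one extra service at $t$. Its list therefore dominates that of the first at all later times, and the integrand of $\xi_k$ is non-negative.

*Part 2.* The bound $|A_k|\le CZ$ follows from (8), Lemma 2 and $Z\ge1$.

Capping an age at $Z$ amounts to replacing its time-stamp $U$ by $\max(U,R)$. On $[t,t+E)$, the process $R$ is constant and at most $W_k(t)-1$. On $D_k$, the extra service therefore lowers one capped age by at least $\min(\gamma_k,1)$ throughout this interval. By (1) and part 1, $\xi_k\ge E\min(\gamma_k,1)/\kappa$.

*Part 3.* Both copies are greedy, so the cap has no effect. They offer the same later ticks to class $i$. Just after $t$, their class-$i$ lists are within sup-distance $\gamma_i$, and this distance never increases. Hence $\xi_i\le\kappa N\gamma_iH(t)$, which gives the first bound.

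Just after $t$, the first copy has exactly one more stale stream in class $i$ than the second. This remains so until one of two events occurs:

- Class $i$ generates packets. Both counts then become $J_i$.
- A tick $\tau$ offered to class $i$ finds the counts equal to 1 and 0. This tick is offered to class $i+1$ in the second copy only, and both counts become 0.

Afterwards, the counts agree. Thus class $i+1$ is served at a set of times $O\cup\{t\}$ in the first copy, and at $O$ or $O\cup\{\tau\}$ in the second. Set $\tau=\infty$ if the first event comes first.

Before $\tau$, the class-$(i+1)$ list of the first copy dominates that of the second. The integrand of $\xi_{i+1}$ is then non-positive, and it is at most $-\gamma_{i+1}/\kappa$ on $[t,t+E)$.

At a time $v\ge\tau$, the copies have served class $i+1$ equally often since $t$. They therefore retain the same old time-stamps, and all their new time-stamps lie in $[W_{i+1}(t),v]$. The integrand is thus at most $\kappa N(a_{i+1}(t)+v-t)$. Altogether,

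$$\xi_{i+1}\le-E\gamma_{i+1}/\kappa+\kappa NH(t)\big(a_{i+1}(t)+H(t)\big).$$

Taking the conditional expectation completes the proof. ∎

## Appendix D: Proof of Lemma 5

Write $S_n=S^i_n$. Let $\tau(t)$ be the last tick before $W_i(t)$. Let $Y(t)$ be the length of the class-$i$ inter-generation interval that contains $\tau(t)$. The process $Y$ is stationary and does not depend on the policy.

Under a reduced policy, each time-stamp of class $i$ equals $W_i(\tau)$ for some earlier tick $\tau$. If $\gamma_i(t)>0$, the tick that produced the smallest time-stamp precedes $W_i(t)$, so it is at most $\tau(t)$. Hence

$$\gamma_i(t)>0\quad\Longrightarrow\quad\gamma_i(t)\ge W_i(t)-W_i(\tau(t))\ge Y(t).$$

Fix a small $\theta>0$. Since $y^+\le e^{\theta y}/\theta$, the expectation in the lemma is at most

$$\theta^{-1}\mathbb E[g(t)]+Ce^{-\theta s},\qquad g(t):=e^{\theta Z(t)-\theta sY(t)}\mathbf 1\{Y(t)\le1\}.\tag{9}$$

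We partition the time axis into the sets $\mathcal J_n=\{t:\tau(t)\in(S_n,S_{n+1})\}$. If $(S_n,S_{n+1})$ contains no tick, then $\mathcal J_n$ is empty. Otherwise, $\mathcal J_n=[S_{n+1},S_{n+1}+Q_n)$. Here $S_{n+1}+Q_n$ is the first class-$i$ generation time after the first tick following $S_{n+1}$.

The variable $Q_n$ is an exponential time plus an overshoot. By (R2), $\mathbb E[Q_ne^{\theta Q_n}]\le C$ for small $\theta$. On $\mathcal J_n$, we have $Z(t)\le Z(S_n)+(S_{n+1}-S_n)+Q_n$.

By stationarity, the mean of $g$ equals the mean total contribution of the intervals that start in one unit of time:

$$\mathbb E[g(t)]=\mathbb E\sum_{n:\,0<S_n\le1}\int_{\mathcal J_n}g(v)\,dv.$$

Given $\mathcal F_{S_n}$, the length $S_{n+1}-S_n$ has the law of $X_i$. An interval of length $x$ contains a tick with probability at most $\mu x$. The variable $Q_n$ is independent of $\mathcal F_{S_{n+1}}$. Therefore

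$$\mathbb E[g(t)]\le C\,\mathbb E[X_ie^{-\theta sX_i}]\ \mathbb E\sum_{n:\,0<S_n\le1}e^{\theta Z(S_n)}.$$

In the last sum, $Z(S_n)\le Z(0)+1$. By (R1) and Lemma 2, its mean is at most $me^\theta\mathbb E[e^{\theta Z(0)}]<\infty$. Thus $\mathbb E[g(t)]\le C\psi_i(\theta s)$.

Finally, $\psi_i(\theta s/x_0)\ge h_i(x_0)e^{-\theta s}$, and $\psi_i$ is decreasing. Both terms of (9) are therefore at most $C\psi_i(\theta s/x_0)$. ∎

## Appendix E: Proof of Lemma 6

We work under the Palm distribution of class $i$. Under this distribution, class $i$ has consecutive generation times $0$, $X$ and $X+X'$, and all its inter-generation times are i.i.d. The other classes and the ticks remain stationary and independent. The Palm inversion formula [19], applied to the interval $[X,X+X')$, states that

$$\Pr(B_i(x,z))=\frac1{\mathbb E[X_i]}\,\mathbb E^0\int_X^{X+X'}\mathbf 1\{B_i(x,z)\text{ holds at }t\}\,dt.\tag{10}$$

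We construct an event on which the integral is bounded below.

**1) The traffic.** Take a small $\rho\in(0,1)$ and a large integer $M_0$, and put $t_0=-(z+M_0+1)$. Consider the following conditions:

- The interval $[t_0,t_0+1]$ contains at most $M_0$ generation times, and $a_j(t_0)\le M_0$ for all $j$.
- The classes other than $i$ have no generation time in $[-\rho,\rho]$, and at most $M_0$ in $[0,x_0+1]$.
- We have $a_{i+1}(0)\le M_0$ and $X'>\rho$.

These conditions are independent of $X$. We can fix $\rho$ and $M_0$, independently of $z$, so that they all hold with probability at least $1/2$. This follows from a union bound, using stationarity for the other classes and using (R1) and (R2) for class $i$ viewed backward from 0.

Assume that the conditions hold and that $X\le x$. Then $[t_0,t_0+1]$ contains an open interval $\mathcal I_1$ of length $1/(M_0+1)$ with no generation time. Likewise, $(X,X+\rho)$ contains an open interval $\mathcal I_2$ of length $\rho/(M_0+1)$ with no generation time.

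**2) The ticks.** Require that the ticks in $[t_0,X+\rho]$ be exactly the following:

1. $N$ ticks in $\mathcal I_1$.
2. In $(-\rho,0)$, one tick for each stream of classes $1,\dots,i-1$ that generated a packet between $\mathcal I_1$ and $-\rho$.
3. One tick in $(0,\min(X,\rho))$.
4. In the first half of $\mathcal I_2$, one tick for each stream of classes $1,\dots,i-1$ that generated a packet between 0 and $\mathcal I_2$, and $J_i-1$ further ticks.

These numbers are determined by the traffic, and each is at most $N$. The intervals in items 1, 2 and 4 have fixed lengths, and $\min(X,\rho)\ge\rho X/x_0$. The whole window has length at most $z+C$. Given the traffic, the pattern therefore has probability at least $cXe^{-\mu z}$.

**3) The resulting state of $P$.** Item 1 ends with a flush. Item 2 makes classes $1,\dots,i-1$ inactive. Item 3 gives one stream of class $i$ the time-stamp 0. Item 4 again makes the higher classes inactive, and gives the other $J_i-1$ streams of class $i$ the time-stamp $X$. Class $i+1$ is not served after time $t_0+1=-z-M_0$, while $W_{i+1}(0)\ge-M_0$.

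Throughout the second half of $\mathcal I_2$, we therefore have

$$\ell=i,\quad\gamma_i=X\le x,\quad\gamma_{i+1}\ge z,\quad a_{i+1}\le M_0+x_0+1,\quad Z\le z+2M_0+x_0+3.$$

At most $2N$ ticks have occurred since the flush. With $K=2M_0+x_0+3$, the event $B_i(x,z)$ thus holds on a subinterval of $[X,X+X')$ of length $\rho/(2M_0+2)$. Averaging over the traffic in (10) gives $\Pr(B_i(x,z))\ge c\,h_i(x)e^{-\mu z}$. ∎

## Appendix F: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2:* The limit does not depend on the unit of time, so we take $X_1=1$ and $\mu=r$. Let $\bar x$ be an upper bound on $X_2$.

Under $P$, a tick is offered to class 2 exactly when it is not the first tick in its class-1 period. A period offers no tick with probability $(1+r)e^{-r}=e^{-\alpha}$, where $\alpha=r-\ln(1+r)$. Let $w$ be the mean time from the start of a period to the first offered tick. Then

$$w=\int_0^1(1+rv)e^{-rv}\,dv+e^{-\alpha}w,$$

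which gives $\Gamma(r)=\mu w/\alpha$.

On $D_1(t)$, let $t+\sigma$ be the first tick after $t$ that is offered to class 2 in the second copy. Class 1 is inactive in that copy for the rest of the current period. With $a=a_1(t)$, we get

$$\mathbb E[\sigma\mid\mathcal F_t]=\frac{1-e^{-\mu(1-a)}}{\mu}+e^{-\mu(1-a)}w\ \in\ \big[e^{-\mu(1-a)}w,\ w\big],\tag{11}$$

where we used $w\ge1/\mu$.

**1) Converse.** Suppose that $L_1(\pi)\le\delta$. A positive lag of class 1 is at least 1. By (5) with $k=\kappa=1$, the upper limit of the time average of $\Pr(D_1(t))$ is at most $\delta$.

For class 2, use the constant cap $M=\ln(1/\delta)/\alpha$. On $D_1$, the second copy holds the freshest possible class-2 time-stamp at $t+\sigma$. Every later tick offered to class 2 in the first copy is also offered in the second. The integrand of $\xi_2$ is therefore non-negative from $t+\sigma$ on, and it is at least $-M$ before. By (11), $A_2\ge-Mw$ on $D_1$. Elsewhere $A_2\ge0$, by part 1 of Lemma 4. Lemma 3 now gives

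$$-L_2(\pi)\le\mu wM\delta+\mathbb E[(\Delta^2_P-M)^+].$$

If $\Delta^2_P(t)>y$, then no tick was offered to class 2 in $(t-y+\bar x,t]$. This interval contains at least $y-\bar x-2$ full periods, so $\Pr(\Delta^2_P>y)\le Ce^{-\alpha y}$. Hence

$$G_2(\delta)\le\Gamma(r)\,\delta\ln(1/\delta)+C\delta.$$

**2) Achievability.** Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)\ln(1/\delta)/\alpha\rfloor$. Let $B(t)$ be the event that all of the following hold:

- $a_1(t)>1-\varepsilon$, and the current period has had no tick so far.
- The previous period had exactly one tick.
- Each of the $n$ periods before it had at most one tick.
- The period before those had at least two ticks.

We have $\Pr(B(t))\ge c_\varepsilon e^{-\alpha n}\ge c_\varepsilon\delta^{1-\varepsilon}$, where $c_\varepsilon>0$ does not depend on $\delta$. For small $\delta$, we can therefore toss in each period an independent coin with success probability $\delta/\Pr(B(t))$. The policy serves class 2 when $B(t)$ holds and the coin succeeds. Otherwise, it follows the rule of $P$.

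When $B(t)$ holds, $B$ cannot have held during any of the previous $n+1$ periods, because the period with at least two ticks was then too recent. All ticks in those periods thus went to class 1. It follows that $\gamma_1(t)=1$ and $\gamma_2(t)\ge n-\bar x>0$. The policy is greedy, and $\Pr(D_1(t))=\delta$.

Use the cap $Z$, which has no effect. On $D_1$, the class-1 ages of the two copies differ by 1 until the next tick and agree afterwards. Hence $A_1=1/\mu$ on $D_1$, and $L_1=\delta$.

The integrand of $\xi_2$ on $D_1$ is at most $-\gamma_2$ before $t+\sigma$. Afterwards, both time-stamps are at least $W_2(t)$, so it is at most $\bar x+H(t)$. By (11) and Lemmas 2 and 3,

$$-L_2\ge\mu\delta\big((n-\bar x)e^{-\mu\varepsilon}w-C\big).$$

Dividing by $\delta\ln(1/\delta)$, and letting $\delta\to0$ and then $\varepsilon\to0$, completes the proof. ∎

*Proof of Proposition 1:* Apply Lemma 3 to the sum age with the constant cap $M$. In this proof, constants may also depend on $M$. We have $|A_k|\le C$ by the bound following (8).

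On $D_k$, the integrand of $\xi_k$ is non-negative. At time $t+v$ before the next tick, it equals

$$\min(a_k+\gamma_k+v,M)-\min(a_k+v,M).$$

Since $a_k<X_k\le\gamma_k$, this is at least $\min\{X_k,(M-X_k)/2\}$ for $v\le(M-X_k)/2$. Hence $A_k\ge c$ on $D_k$.

On $D_i$, we have $A_k=0$ for $k<i$. For $\varepsilon\le\min\{1,c/(CI)\}$, it follows that

$$\sum_k\varepsilon^kA_k\ge\varepsilon^i(c-CI\varepsilon)\ge0.$$

Outside $D_1\cup\dots\cup D_I$, the sum is zero. Lemma 3 and the subadditivity of the upper limit give $\sum_k\varepsilon^kL_k(\pi)\ge0$. ∎
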